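# A Length-Scale Hyperprior Can Give Fractional Gaussian Process Thompson Sampling Linear Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian Process Thompson Sampling (GP-TS) on $[0,1]^d$, $d\ge2$, with the squared exponential kernel and a hyperprior on its inverse length-scale. Roy et al. (2026) obtain an $\tilde{\mathcal O}(\sqrt T)$ rate by inserting the contraction rate of such a prior into a regret bound stated for a single kernel. We show that the bound does not extend to sampling from the joint fractional posterior. For every hyperprior with at least polynomial mass near zero, one fixed objective, lying in the RKHS of every length-scale, forces expected regret $\Omega(T)$. This holds in three settings: any constant temperature $\alpha=\mathcal O(\log^{-(d+1)}T)$ with an uninflated prior; a time-varying temperature of order $\log^{-(d+1)}t$, with or without prior inflation; and no tempering when evaluations are exact. If the hyperprior has compact support in $(0,\infty)$, the same algorithms have regret $\tilde{\mathcal O}(\sqrt{T/\alpha})$ on that objective with high probability. Information gain and prior thickness therefore do not control the regret of hierarchical GP-TS.

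## 1 Introduction

Bayesian optimization maximizes an unknown function $\theta_0$ from a limited number of evaluations, using a Gaussian process (GP) model to choose each query. The length-scale of the model is rarely known. The usual Bayesian remedy is to place a hyperprior on it, and in regression this gives nearly optimal contraction rates over a wide range of smoothness classes (van der Vaart and van Zanten, 2009).

Roy et al. (2026) propose to turn contraction rates into regret bounds. They study GP-TS with a fractional posterior, in which the likelihood is raised to a power $\alpha$. For a single kernel with information gain $\gamma_T$ and contraction rate $\epsilon_t$, they state the bound

$$\mathbb E[\mathrm{Regret}(T)]\lesssim\Big(\gamma_T\sum_{t\le T}t\epsilon_t^2\Big)^{1/2}\qquad\text{when }\alpha t\epsilon_t^2<1. \tag{1}$$

For the squared exponential kernel they substitute $t\epsilon_t^2\asymp\log^{d+1}t$, a rate they derive under a hyperprior on the length-scale. This raises the question of whether (1) holds for the algorithm that uses that hyperprior. A positive answer would give near-optimal regret without a choice of length-scale.

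We show that the answer is no in every dimension $d\ge2$, whenever the hyperprior gives at least polynomial mass to long length-scales. Under the temperature schedules of Section 3, GP-TS can spend all but $\tilde{\mathcal O}(1/\alpha)$ rounds on a face of the cube that contains no local maximum. The objective does not depend on the horizon. It can be chosen in the RKHS of every length-scale, or as a concave analytic function of one coordinate.

The cause is the Occam factor in the marginal likelihood. If $\theta_0$ is constant on the face that currently looks best, Thompson Sampling spreads its queries over that face. These observations penalize ordinary length-scales by a factor $\exp\{-(\log t)^{d-o(1)}\}$, which for $d\ge2$ is smaller than every power of $t$. The remaining draws are almost linear, and they keep selecting the same face.

Section 2 reviews earlier work and Section 3 describes the algorithm. Section 4 states the lower bound, and Section 5 compares common hyperpriors. Section 6 gives the concentration result behind the proof, and Section 7 lists the cases left open. Proofs are in the appendices.

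### 1.1 Notations

We write $x=(u,z)\in\mathcal X=[0,1]^d$, where $u$ is the first coordinate. The faces $\{u=0\}$ and $\{u=1\}$ are $F_0$ and $F_1$. The supremum norms on $\mathcal X$ and $F_0$ are $\|\cdot\|_\infty$ and $\|\cdot\|_{F_0}$. The kernel $k_a(x,x')=e^{-a^2\|x-x'\|^2}$ has reproducing kernel Hilbert space (RKHS) $\mathcal H_a$. For a polynomial $P$, $|P|$ is the Euclidean norm of its coefficients. Taylor expansions are at the origin, and $\mathbb D=\{w\in\mathbb C^d:\max_i|w_i|\le4\}$.

## 2 Related Work

The closest theorems concern expected improvement with exact evaluations. Locatelli (1997) and Bull (2011, Theorem 3) show that it can fail to converge when prior parameters are estimated from the data. Bull treats kernels of finite smoothness with length-scales confined to a compact set, and the failure comes from a vanishing plug-in estimate of the amplitude. Here the length-scale is integrated out, observations may be noisy, and the posterior is tempered to encourage exploration.

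Wang and de Freitas (2014) and Berkenkamp et al. (2019) show numerically that sampled length-scales can be overconfident, and they design algorithms that avoid this. The illustration of Berkenkamp et al. is an almost linear function with one bump, and our objectives have that shape. Karvonen and Oates (2023) show that constant noiseless data send the maximum likelihood length-scale to infinity. We know of no earlier proof of linear regret for GP-TS with a length-scale hyperprior.

Other lower bounds for Thompson Sampling describe different effects. Hamidi and Bayati (2020) obtain linear regret for uninflated linear Thompson Sampling when the dimension grows with the horizon. Jaiswal et al. (2026) give an $\Omega(d^{3/2}\sqrt T)$ bound for its tempered version. Takeno and Iwazaki (2026) show that GP-TS can have linear regret with polynomially small probability. Wang et al. (2026) find a logarithmic loss in simple regret for a fixed Matérn kernel. In our result the dimension and the objective are fixed, and failure occurs with probability as close to one as desired.

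The proof borrows three standard tools: Hölder's inequality for fractional posteriors (Bhattacharya et al., 2019), self-normalized concentration (Abbasi-Yadkori et al., 2011), and the counting of large prediction errors (Russo and Van Roy, 2013).

## 3 Problem Setup

In round $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=\theta_0(x_t)+\eta_t$, where $\theta_0$ is continuous. The prior $\Pi$ used in round $t$ is

$$a\sim G,\qquad \theta\mid a\sim\mathrm{GP}(0,v_tk_a),$$

where $G$ is a probability measure on $(0,\infty)$ and $v_t\ge1$. For a fixed $\lambda>0$, the fractional posterior is

$$\Pi_t(da,d\theta)\propto\exp\Big\{-\frac{\alpha_t}{2\lambda}\sum_{r<t}(y_r-\theta(x_r))^2\Big\}\,\Pi(da,d\theta).$$

**Algorithm 1 (GP-TS with a length-scale hyperprior).** In each round $t$, draw $(a_t,\theta_t)\sim\Pi_t$, query a maximizer $x_t$ of $\theta_t$, and observe $y_t$.

Fix $K>0$ and $B\ge d+1$. We consider three schedules.

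- **(H) Known horizon.** The noise is i.i.d. $\mathcal N(0,\lambda)$. For $t\le T$, we set $v_t=1$ and $\alpha_t=\alpha$, where $0<\alpha\le\min\{1,K\log^{-(d+1)}(T+1)\}$ is arbitrary.
- **(A) Anytime.** The noise is i.i.d. $\mathcal N(0,\lambda)$ and $\alpha_t=\min\{1,K\log^{-B}(t+1)\}$. Either $v_t=1$ for all $t$, or $v_t=1/\alpha_t$ for all $t$.
- **(E) Exact evaluations.** Here $\eta_t=0$ and $\alpha_t=v_t=1$, so $\lambda$ acts as a nugget.

Schedule (H) is the $\alpha$-posterior of the hierarchical prior under the temperature condition in (1). In (A) with $v_t=1/\alpha_t$, the draw given $a$ has the ordinary posterior mean, and its covariance is multiplied by $1/\alpha_t$. This is the form of variance inflation used by Chowdhury and Gopalan (2017). Under (H), "all rounds" always means $t\le T$.

**Regret.** We measure performance by $\mathrm{Regret}(T)=\sum_{t\le T}[\max\theta_0-\theta_0(x_t)]$. Probabilities and expectations are over the noise and the draws.

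## 4 Frequentist Regret Lower Bound

The only condition on the hyperprior concerns long length-scales.

**Assumption 1 (Polynomial mass near zero).** There is $p>0$ such that $G([a,2a])\ge a^p$ for all sufficiently small $a>0$.

**Theorem 2 (Confinement to a face).** *Let $d\ge2$ and $\rho\in(0,1)$, and suppose Assumption 1 holds. There are $s,\delta,C_0>0$, depending only on $(d,\lambda,K,B,G,\rho)$, with the following property. If*

$$\theta_0=0\text{ on }F_0\qquad\text{and}\qquad\sup_{(u,z)\in\mathcal X}|\theta_0(u,z)+su|\le\delta, \tag{2}$$

*then under each of (H), (A) and (E), with probability at least $1-\rho$,*

$$\#\{r\le t:x_r\notin F_0\}\le C_0\,\alpha_t^{-1}\log^d(2+t\alpha_t)\qquad\text{for all rounds }t.$$

Condition (2) places no restriction on the derivative of $\theta_0$ at $F_0$. For example, it holds for the concave function $-su+\delta(1-e^{-2su/\delta})$, which increases as one leaves $F_0$. It also holds for functions that are well specified at every length-scale.

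**Corollary 3 (Linear regret).** *Let $d\ge2$ and suppose Assumption 1 holds. There are $\theta_0\in\bigcap_{a>0}\mathcal H_a$ and $c>0$, independent of $T$ and of the choice of $\alpha$ in (H), such that under each of (H), (A) and (E),*

$$\mathbb E[\mathrm{Regret}(T)]\ge cT\qquad\text{for every }T\ge1.$$

The full proofs are completed in Appendix F.

**Proof sketch of Theorem 2.** We show by induction that three properties sustain one another.

*A well-observed face forces long length-scales.* Suppose the data determine the restriction to $F_0$ of every polynomial of degree $m\asymp\log t/\log\log t$. Each determined monomial of degree $i$ contributes a factor of about $a^{-i}$ to the marginal likelihood. The exponents sum to order $m^d$, which outweighs the hyperprior.

*Long length-scales keep the queries on the face.* The draws are then almost linear. A draw that leaves $F_0$ lands on $F_1$ with probability bounded below, up to negligible events. Polylogarithmically many queries on $F_1$ establish that the overall slope is negative. So few queries cannot reveal a deviation of size $\delta$ against the Occam factor.

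*The face stays well observed.* If some polynomial were poorly determined on $F_0$, many draws would have a large error at their own maximizer. A determinant bound shows that such errors are rare.

To start the induction we take $s$ small. This creates an initial period in which the Occam factor is still only a bounded power of $a$.

## 5 Regret Bounds for Common Hyperpriors

**Hyperpriors that reach zero.** Assumption 1 holds whenever $G$ has a density bounded below by a power of $a$ near zero. Examples are uniform laws on $(0,\bar a]$, half-normal and half-Cauchy laws, and Gamma laws for $a$ or $a^d$. The last is the standard example of van der Vaart and van Zanten (2009). It satisfies the lower bound on the density in the contraction lemma of Roy et al. (2026), and the objective in Corollary 3 satisfies that lemma's RKHS hypothesis.

**Hyperpriors with compact support.** For these, the argument of Agrawal and Goyal (2013) and Chowdhury and Gopalan (2017) applies conditionally on $a$. We record the outcome for comparison and prove it in Appendix G.

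**Proposition 4.** *Let $G$ be supported in $[a_L,a_U]\subset(0,\infty)$, let $\theta_0\in\mathcal H_{a_L}$, and let $\rho\in(0,1)$. There is $C$, independent of $T$ and $\alpha$, such that under each of the three schedules and for each $T$, with probability at least $1-\rho$,*

$$\mathrm{Regret}(T)\le C\big(\alpha_T^{-1}\,T\log^{d+2}(T+1)\big)^{1/2}.$$

**Consequence for contraction-based bounds.** Let $G_1$ be uniform on $[1/2,1]$, and let $G_2=(1-\varepsilon)G_1+\varepsilon\,\mathrm{Unif}(0,1]$ for any $\varepsilon\in(0,1)$. The largest information gain over the support is the same for both, because information gain increases with $a$ (Lemma 9). Every set of functions has at least $1-\varepsilon$ times as much prior mass under $G_2$ as under $G_1$. So $G_2$ inherits the prior thickness bounds of $G_1$ up to that factor.

Now take (H) with $\alpha\asymp\log^{-(d+1)}T$, and the objective that Corollary 3 assigns to $G_2$. The regret is $\tilde{\mathcal O}(\sqrt T)$ with high probability under $G_1$, and $\Omega(T)$ with probability at least $1/2$ under $G_2$ for large $T$. Any extension of (1) to hierarchical priors thus needs a further hypothesis that limits the mass of long length-scales.

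## 6 Concentration of the $\alpha$-Posterior on Long Length-Scales

From here through Appendix F we work under the hypotheses of Theorem 2. Put $f(u,z)=-su$ and

$$\tau_t=\frac{\alpha_t}{\lambda},\qquad \mathfrak m_t=\tau_t\sum_{r<t}\delta_{x_r},\qquad \langle h,h'\rangle_t=\int hh'\,d\mathfrak m_t,\qquad N_t=\mathfrak m_t(\mathcal X\setminus F_0),$$

with $\|h\|_t^2=\langle h,h\rangle_t$. The cost of fitting the objective at scale $a$ is

$$J(a)=\min_{h\in\mathcal H_a}\big\{v_t^{-1}\|h\|_{\mathcal H_a}^2+\|h-\theta_0\|_t^2\big\}.$$

The following quantities depend on the round, whose index we usually omit:

$$n=t\tau_t,\quad \ell=\log n,\quad \omega=s\ell^{-d/2},\quad L=\log\frac1\omega,\quad \Phi=\frac{\ell^d}{L^{d-1}},\quad m=\Big\lfloor\frac{\ell}{(18+2B)L}\Big\rfloor.$$

Here $n$ is the effective sample size and $\Phi$ is the order of the log Occam factor. We often parametrize the scale by $b=a\sqrt{v_t}$, the order of the slope of a prior draw.

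**Choice of constants.** Set $p'=p(1+B)+2$ and $\kappa_0=p'+9$. We first fix an integer $\kappa$ that is large in terms of $(d,B,p)$. We then take $s$ small and put $\delta=s^{\kappa^2}$. Constants $c,C$ may depend on $(d,\lambda,K,B,G,\rho,\kappa)$, but not on $s,t,T,\alpha,a$ or $\theta_0$. The notation $o(\cdot)$ refers to $s\to0$, uniformly in the other variables.

Let $t_1$ and $t_2$ be the first indices with $n\ge s^{-\kappa}$ and $n\ge s^{-\kappa^2}$. A round is *early* if $t_1/2\le t\le t_2$, and *late* if $t>t_2$. For small $s$, the definitions give, in early and late rounds,

$$\ell/L\ge\kappa/2,\qquad \kappa\ell/2\le\Phi\le\ell^d=s^2\omega^{-2},\qquad \ell\le\omega^{-1},\qquad 1\le v\le\omega^{-B}. \tag{3}$$

Over these rounds $n$ and $\Phi$ increase, $\omega$ decreases, and $\tau$ does not increase. All four change by bounded factors when $t$ doubles. In early rounds, $n\le2s^{-\kappa^2}$, $\Phi\le CL$ and $\omega=s^{1+o(1)}$. In late rounds, $\ell/L\ge\kappa^2/2$ and hence $m\ge2\kappa+4$.

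**Definition 5 (Regular and resolved rounds).** A round is *regular* if it is early, or if it is late and $N_t\le s^{-\kappa-1}\Phi$. An early or late round is *resolved* if every polynomial $P$ on $\mathbb R^d$ of degree at most $m$ satisfies

$$\|P\|_{F_0}^2\le\omega^{-\kappa_0}\big(n^{-1/2}|P|^2+n^{-1}\|P\|_t^2\big).$$

**Lemma 6 (Posterior of the scale).** *There is a constant $C_1$ such that, on the event $\Omega$ of Lemma 7, every regular round satisfies the following.*

1. *$\Pi_t(J(a)>C_1\Phi)\le n^{-2}$.*
2. *If the round is resolved, then $\Pi_t(b>\omega^{0.9})\le n^{-2}$.*
3. *If the round is early, then $\Pi_t(s\le b\le2s)\ge\omega^{p'-1}\,\Pi_t(b\ge s\ell^{-2d})$.*

The proof is in Appendix C. Appendix F shows that, with high probability, every round $t\ge t_1$ is regular and resolved. Part 2 then says that the posterior length-scale grows at least as fast as $(\log n)^{0.45d}$.

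## 7 Conclusion

Adding mass on long length-scales costs almost nothing in prior thickness, but it can change the regret of fractional GP-TS from $\tilde{\mathcal O}(\sqrt T)$ to linear. The algorithm itself collects the data that favor those length-scales.

The result is limited to the isotropic squared exponential kernel in dimension $d\ge2$. The hard objectives are exactly constant on a face, and the constant in Corollary 3 is very small. Three further cases are not covered:

- a horizon-dependent constant $\alpha$ combined with prior inflation $v=1/\alpha$, which is the single-kernel parametrization of Roy et al. (2026);
- noisy observations at a temperature that does not tend to zero;
- hyperpriors, such as the log-normal, that reach zero with less than polynomial mass.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
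- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.
- F. Berkenkamp, A. P. Schoellig and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. *JMLR*, 2019.
- A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 2019.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- S. R. Chowdhury and A. Gopalan. On kernelized multi-armed bandits. *ICML*, 2017.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.
- P. Jaiswal, D. Pati, A. Bhattacharya and B. K. Mallick. Posterior tempering explains variance inflation in linear and generalized linear Thompson sampling. arXiv:2609.01999, 2026.
- T. Karvonen and C. J. Oates. Maximum likelihood estimation in Gaussian process regression is ill-posed. *JMLR*, 2023.
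- M. Locatelli. Bayesian algorithms for one-dimensional global optimization. *Journal of Global Optimization*, 1997.
- S. Roy, P. Jaiswal, A. Bhattacharya, D. Pati and B. K. Mallick. Frequentist regret analysis of Gaussian process Thompson sampling via fractional posteriors. arXiv:2602.14472, 2026.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 2006.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 2009.
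- H. Wang, Y. Zheng, S. Wang and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.
- Z. Wang and N. de Freitas. Theoretical analysis of Bayesian optimisation with unknown Gaussian process hyper-parameters. arXiv:1406.7758, 2014.

## Appendix A. Gaussian Structure and the Effect of Noise

Write $|h|_a=v^{-1/2}\|h\|_{\mathcal H_a}$, with inner product $\langle\cdot,\cdot\rangle_a$. The functions

$$e_j(x)=\sqrt v\,e^{-a^2\|x\|^2}\frac{(\sqrt2a)^{|j|}x^j}{\sqrt{j!}},\qquad j\in\mathbb N_0^d,$$

form an orthonormal basis for this norm (Steinwart et al., 2006). Given $a$, a prior draw is $\theta=\sum_j\xi_je_j$ with i.i.d. standard normal $\xi_j$. By Cauchy–Schwarz, each $h\in\mathcal H_a$ extends to an entire function with

$$|h(w)|\le\sqrt v\,|h|_a\,e^{2a^2\|w\|^2}. \tag{4}$$

Cauchy's estimate on the polydisc of radius $1/a$ then bounds the $j$th Taylor coefficient of both $h$ and $e^{a^2\|x\|^2}h$ by

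$$C\sqrt v\,|h|_a\,a^{|j|}. \tag{5}$$

Given $a$ and the past, the posterior is Gaussian with some mean $\mu$, and each $\xi_j$ has variance at most one. Put $\|h\|_{t,a}^2=|h|_a^2+\|h\|_t^2$. A bounded linear functional $\Lambda$ has posterior standard deviation $\sup\{\Lambda(h):\|h\|_{t,a}\le1\}$. We write $\sigma(x)$ for the standard deviation of $\theta(x)$, and $\sigma_F=\max_{F_0}\sigma$.

Let $\bar\mu$ attain $J(a)$. It is the posterior mean that the same design would give without noise. For all $h\in\mathcal H_a$,

$$\langle\bar\mu,h\rangle_a=\langle\theta_0-\bar\mu,h\rangle_t,\qquad |h|_a^2+\|h-\theta_0\|_t^2=J(a)+\|h-\bar\mu\|_{t,a}^2. \tag{6}$$

Let $\mathbf A=\tau v\,[k_a(x_r,x_{r'})]_{r,r'<t}$ and $\Gamma(a)=\frac12\log\det(I+\mathbf A)$. With $M(\theta)=\tau\sum_{r<t}\eta_r(\theta-\theta_0)(x_r)$, define for each measurable set $E$ of pairs $(a,\theta)$

$$\mathcal Z(E)=\int_Ee^{M(\theta)-\|\theta-\theta_0\|_t^2/2}\,d\Pi,\qquad \bar{\mathcal Z}(E)=\int_Ee^{-\|\theta-\theta_0\|_t^2/2}\,d\Pi.$$

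Then $\Pi_t$ is the normalization of $\mathcal Z$. Gaussian integration gives, for any set $I$ of scales,

$$\bar{\mathcal Z}(a\in I)=\int_Ie^{-\Gamma(a)-J(a)/2}\,G(da). \tag{7}$$

Put $\beta=\sqrt{\alpha_t}$ under (H) and (A), and $\beta=0$ under (E).

**Lemma 7.** *Fix $\bar a\ge1$. There is an event $\Omega$ of probability at least $1-\rho/2$ on which, in all rounds, for all $a\le\bar a$ and all $E$,*

$$\|\mu-\bar\mu\|_{t,a}\le C,\qquad C^{-1}\bar{\mathcal Z}(E)^{1+\beta}\le\mathcal Z(E)\le C\,\bar{\mathcal Z}(E)^{1-\beta}.$$

*This holds for every $G$ and every continuous $\theta_0$.*

We take $\bar a=1$ except in Appendix G.

**Proof.** There is nothing to prove under (E). Otherwise $\beta^2\log^{d+1}(t+1)\le C$ and $\tau v\le1/\lambda$.

Let $\varphi(x)$ be the vector of monomials of degree at most $\lceil5\log(t+1)\rceil$, and let $V=I+\sum_{r<t}\varphi(x_r)\varphi(x_r)^\top$. Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\rho'$,

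$$\Big\|\sum_{r<t}\eta_r\varphi(x_r)\Big\|_{V^{-1}}^2\le\lambda\big(\log\det V+2\log(1/\rho')\big).$$

Take $\rho'=c/t^2$, so that the right side is at most $C\log^{d+1}(t+1)$. By Markov's inequality and a union bound, this estimate and $\sum_{r<t}|\eta_r|\le Ct^3$ hold for all $t$ with probability at least $1-\rho/4$.

Let $\|h\|_{t,a}\le1$. By (4) on $\mathbb D$, its Taylor polynomial $P$ of the above degree has $|P|\le C\sqrt v$ and $\|h-P\|_\infty\le C\sqrt v\,t^{-3}$. Hence

$$\Big(\tau\sum_{r<t}\eta_rh(x_r)\Big)^2\le C\tau\log^{d+1}(t+1)\big(\tau|P|^2+\|P\|_t^2\big)+C\tau^2v\le C.$$

The supremum of the left side over such $h$ is $\|\mu-\bar\mu\|_{t,a}^2$.

Next let $Y_\pm=\int\exp\{\pm M(\theta)/\beta-\|\theta-\theta_0\|_t^2/2\}\,d\Pi$. For fixed $\theta$, the integrand is the final value of an exponential martingale, so $\mathbb EY_\pm=1$. With probability at least $1-\rho/4$, we have $Y_\pm\le Ct^2$ for all $t$, and therefore $Y_\pm^\beta\le C$. Hölder's inequality gives $\mathcal Z(E)\le Y_+^\beta\bar{\mathcal Z}(E)^{1-\beta}$ and $\bar{\mathcal Z}(E)^{1+\beta}\le Y_-^\beta\mathcal Z(E)$. ∎

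## Appendix B. Estimates at Long Length-Scales

In this appendix $b\le\omega^{0.9}$ unless stated otherwise. Recall that $a\le b$.

**Decomposition of a draw.** Let $\iota=(1,0,\dots,0)$ and $\mathcal C=\{j:j_1\ge1,\ |j|\ge2\}$. Splitting the indices into $\{j_1=0\}$, $\{\iota\}$ and $\mathcal C$ gives

$$\theta=\theta^F+S\phi+\theta^{\mathcal C},\qquad \theta^F(u,z)=e^{-a^2u^2}\theta(0,z),\qquad \phi=ue^{-a^2\|x\|^2},\qquad S=\sqrt2\,b\,\xi_\iota.$$

Put $w_j=\|\partial_ue_j\|_\infty$. The formula for $e_j$ gives

$$\sum_j\sup_{\mathbb D}|e_j|\le C\sqrt v,\qquad \sum_j\|\nabla e_j\|_\infty\le Cb,\qquad \sum_{j\in\mathcal C}w_j\le Cb^2, \tag{8}$$

and $|e_j(x)|\le w_ju$ when $j_1\ge1$. Define $R=2\|\partial_u\theta^{\mathcal C}\|_\infty+4a^2\|\theta\|_{F_0}$. We have $\partial_u\phi\in[1/2,1]$ and $|\partial_u\theta-S\partial_u\phi|\le R/2$. Therefore

$$S>R\ \Rightarrow\ x_t\in F_1,\qquad S<-R\ \Rightarrow\ x_t\in F_0. \tag{9}$$

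**Approximation of the objective.** By (2), $\|\theta_0-f\|_t^2\le\delta^2N_t$. Thus in a regular round,

$$\begin{aligned}&\text{early:}&&N_t\le2\omega^{-\kappa^2},&&\|\theta_0-f\|_t^2\le1;\\ &\text{late:}&&N_t\le\omega^{-\kappa-1},&&\|\theta_0-f\|_t^2\le s\Phi.\end{aligned} \tag{10}$$

Let $f_a=-s\phi\sum_{i=0}^{\kappa^2}(a^2\|x\|^2)^i/i!$. This function vanishes on $F_0$, and its coefficient on $\phi$ is $-s$. It satisfies $|f_a|_a\le Cs/b$ and $|f_a-f|\le Ca^{2\kappa^2+2}u$, so $\|f_a-f\|_t\le1$ by (10). By (6), in a regular round,

$$J(a)+\|\bar\mu-f_a\|_{t,a}^2\le C\big(1+s^2/b^2+\|\theta_0-f\|_t^2\big). \tag{11}$$

**Lemma 8.** *In a resolved round, let $h$ be entire with $\|h\|_t\le\omega^{-B-2}$ and with $j$th Taylor coefficient at most $\omega^{0.9|j|-B-2}$ in absolute value. Then $h$ and its Taylor polynomial $P$ of degree $m$ are bounded by $\omega^{m/2}$ on $F_0$. In particular, $\sigma_F\le\omega^{m/2}$.*

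**Proof.** We have $|P|\le2\omega^{-B-2}$, $\|h-P\|_\infty\le\omega^{0.8m-B-2}$ and $n^{-1/4}\le\omega^m$. Also $\|P\|_t\le\|h\|_t+\sqrt n\,\|h-P\|_\infty$. Definition 5 gives $\|P\|_{F_0}\le4\omega^{0.8m-B-2-\kappa_0/2}$. This suffices because $m$ is large when $\kappa$ is large. By (5), the hypotheses hold whenever $\|h\|_{t,a}\le1$, which gives the last claim. ∎

**Lemma 9 (Occam factor).** *For every design, $\Gamma$ is nondecreasing on $(0,\infty)$. In a regular round with $b\le\omega^{0.9}$:*

1. *$\Gamma(a)\le C\Phi$.*
2. *If the round is early, then $a\Gamma'(a)\le C$.*
3. *If the round is resolved and $b\ge\omega$, then $a\Gamma'(a)\ge c_1(\ell/L)^d$, where $c_1>0$ depends only on $d$ and $B$.*

**Proof.** For $a'>a$, the matrix $I+\mathbf A(a')$ is the entrywise product of $I+\mathbf A(a)$ and the kernel matrix of $k_{\sqrt{a'^2-a^2}}$, which has unit diagonal. Oppenheim's inequality states that $\det(U\circ V)\ge\det U\prod_iV_{ii}$ for positive semidefinite $U,V$ (Horn and Johnson, 2013). This proves monotonicity.

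Hadamard's inequality gives $2\Gamma\le\sum_j\log(1+\|e_j\|_t^2)$. By (3) and (10),

$$\|e_j\|_t^2\le n\omega^{|j|-B}\quad\text{for all }j,\qquad \|e_j\|_t^2\le2\omega^{|j|-B-\kappa^2}\quad\text{if }j_1\ge1.$$

The indices with $j_1=0$ therefore contribute at most $C\ell(\ell/L)^{d-1}$, and the others at most $CL$. This proves part 1.

Write $\mathbf A=\sum_j\mathbf e_j\mathbf e_j^\top$ with $\mathbf e_j=\sqrt\tau\,(e_j(x_r))_{r<t}$, and put

$$\pi_j=\mathbf e_j^\top(I+\mathbf A)^{-1}\mathbf e_j=1-\mathrm{Var}(\xi_j)\le\min\{1,\|e_j\|_t^2\}.$$

With $\mathbf X=\mathrm{diag}(\|x_r\|^2)$ we have $a\partial_a\mathbf e_j=(|j|I-2a^2\mathbf X)\mathbf e_j$. Hence

$$a\Gamma'(a)=\sum_j|j|\pi_j-2a^2\,\mathrm{tr}\big(\mathbf X\mathbf A(I+\mathbf A)^{-1}\big).$$

The trace lies in $[0,d\sum_j\pi_j]$ and $a$ is small, so

$$\tfrac12\sum_j|j|\pi_j-1\le a\Gamma'(a)\le\sum_j|j|\pi_j.$$

In an early round $n\le2\omega^{-\kappa^2}$, so the last sum is bounded. This proves part 2.

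For part 3, let $\|h\|_{t,a}\le1$ and apply Lemma 8 to $e^{a^2\|x\|^2}h$. The coefficients of a polynomial of degree $m$ on $[0,1]^{d-1}$ are at most $C_d^m$ times its supremum, as its Chebyshev expansion shows. So the Taylor coefficients with $j_1=0$ and $|j|\le m$ are at most $\omega^{m/3}$. For these indices $j!\le\omega^{-|j|}$, and $a^2\ge\omega^{2+B}$. Thus

$$|\langle h,e_j\rangle_a|\le\omega^{m/3-(3+B)|j|/2}\le\tfrac12\qquad\text{if }j_1=0\text{ and }|j|\le\frac{m}{9+3B}.$$

Hence $\pi_j\ge3/4$ for all such $j$. Their degrees sum to at least a multiple of $m^d$ that depends only on $d$ and $B$. ∎

## Appendix C. Proof of Lemma 6

We write $\Gamma[b]$ for $\Gamma(b/\sqrt v)$. By Assumption 1 and (3), the set $\{b'\le b\le2b'\}$ has $G$-measure at least $\omega^{p(1+B)}$ whenever $\omega\le b'\le\omega^{0.9}$. Also $\beta\le C\ell^{-3/2}=o(1)$.

Take $b'=\omega^{0.98}$. On the corresponding set, (10) and (11) give

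$$J(a)\le C\big(1+\Phi L^{d-1}\omega^{0.04}+s\Phi\big)=o(\Phi).$$

By (7) and Lemmas 7 and 9, the logarithm of the total mass of $\mathcal Z$ is at least

$$-\Gamma[2\omega^{0.98}]-p(1+B)L-o(\Phi)\ \ge\ -C\Phi. \tag{12}$$

Since $\bar{\mathcal Z}(J(a)>C_1\Phi)\le e^{-C_1\Phi/2}$ and $\Phi\ge\ell$, part 1 follows for large $C_1$.

For part 2, monotonicity gives $\bar{\mathcal Z}(b>\omega^{0.9})\le\exp(-\Gamma[\omega^{0.9}])$. Integrating Lemma 9(3),

$$\Gamma[\omega^{0.9}]-\Gamma[2\omega^{0.98}]\ge c_1(\ell/L)^d(0.08L-\log2)\ge0.07c_1\Phi.$$

With (12) and Lemma 7, this yields

$$\log\Pi_t(b>\omega^{0.9})\le-0.07c_1\Phi+p(1+B)L+o(\Phi).$$

Because $d\ge2$, we have $\Phi\ge\kappa\ell/2$. The constant $c_1$ does not depend on $\kappa$, so the right side is at most $-2\ell$ for large $\kappa$ and then small $s$.

In an early round, $\beta\Phi\le1$ and $2s\le\omega^{0.9}$. Moreover $J(a)\le C$ for $s\le b\le2s$, by (11). Therefore

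$$\mathcal Z(s\le b\le2s)\ge c\,\omega^{p(1+B)}e^{-\Gamma[2s]},\qquad \mathcal Z(b\ge s\ell^{-2d})\le Ce^{-\Gamma[s\ell^{-2d}]}.$$

By Lemma 9(2), the two values of $\Gamma$ differ by at most $C\log\ell=o(L)$. Part 3 follows. ∎

Call a scale *admissible* if $b\le\omega^{0.9}$ and $J(a)\le C_1\Phi$. Put $D_t=\mathfrak m_t(F_1)$ in early rounds and $D_t=\int u^2\,d\mathfrak m_t$ in late rounds. In both cases $D_t\ge\mathfrak m_t(F_1)$.

**Lemma 10 (Typical draws).** *On $\Omega$, consider a regular round and an admissible scale $a$. With probability at least $1-n^{-2}$ given $a$ and the past,*

$$\|\theta-f\|_t^2\le C\Phi,\quad \sup_{\mathbb D}|\theta|\le C\sqrt{v\Phi},\quad \|\nabla\theta\|_\infty\le Cb\sqrt\Phi,\quad \|\partial_u\theta^{\mathcal C}\|_\infty\le Cb^2\sqrt\Phi,$$

*and, if the round is resolved, $\|\theta\|_{F_0}\le\omega^{m/3}$. Call such draws typical. There is a constant $C_2$ such that, if the round is resolved and some typical draw has $\partial_u\theta\ge-s/2$ on $\mathcal X$, then $s^2D_t\le C_2\Phi$.*

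**Proof.** Lemma 7 and (10) give $|\mu|_a+\|\mu-f\|_t\le C\sqrt\Phi$. So $\mu$ satisfies the four displayed bounds, by (8). In a resolved round, Lemma 8 applied to $\mu-f$ gives $\|\mu\|_{F_0}\le\omega^{m/2}$.

Let $W=\theta-\mu$. The quadratic form $\|W\|_t^2$ has the eigenvalues of $\mathbf A(I+\mathbf A)^{-1}$. These lie in $[0,1]$ and sum to at most $2\Gamma$, so $\mathbb E\exp(\|W\|_t^2/4)\le e^\Gamma\le e^{C\Phi}$.

Next, let $Y$ be any convex combination of absolute values of centered Gaussians with variance at most one. Jensen's inequality gives

$$\mathbb Ee^{Y^2/4}\le\sqrt2. \tag{13}$$

Together with (8) and Markov's inequality, these two moment bounds give the four displayed bounds. A union bound over a grid of mesh $n^{-2}$ on $F_0$, with the gradient bound, gives $\|W\|_{F_0}\le C\sqrt\ell\,\sigma_F+1/n$. Lemma 8 then gives the bound on the face.

For the last claim, $\theta-f\ge su/2-\omega^{m/3}\ge su/4$ wherever $u\ge\omega^{m/4}$. Hence $s^2\int_{u\ge\omega^{m/4}}u^2\,d\mathfrak m_t\le C\Phi$, which settles early rounds. In a late round, the remaining points contribute at most $N_t\omega^{m/2}\le1$ to $D_t$. ∎

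## Appendix D. Exploration of the Face

Put $\zeta_r^2=\omega_r^{1-\kappa_0}/n_r$. Call round $r$ a *surprise* if

$$\|\theta_r-f\|_r\le\omega_r^{-2},\qquad \sup_{\mathbb D}|\theta_r-f|\le n_r,\qquad |\theta_r(x_r)-f(x_r)|\ge\zeta_r.$$

Typical draws satisfy the first two conditions. Also $\zeta_r\le s/4$, because $n_r\ge\omega_r^{-\kappa/2}$.

**Lemma 11.** *For $t\ge t_1$, at most $Ct\omega_t^{p'+1}$ rounds in $[t/2,t)$ are surprises.*

**Proof.** Unindexed parameters refer to round $t$. Let $\varphi$ be the vector of monomials of degree at most $\lceil5\ell\rceil$, and put $V_r=n^{-2}I+\tau\sum_{r'<r}\varphi(x_{r'})\varphi(x_{r'})^\top$.

In a surprise, the Taylor polynomial $P_r$ of $\theta_r-f$ of this degree has $|P_r|\le Cn$ and uniform error at most $n^{-2}$. Its coefficient vector thus has squared $V_r$-norm at most $C\omega^{-4}$, while $|P_r(x_r)|\ge\zeta_r/2$. By Cauchy–Schwarz,

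$$\tau\|\varphi(x_r)\|_{V_r^{-1}}^2\ge c\,\omega^{5-\kappa_0}/t.$$

The right side is bounded, so each surprise increases $\log\det V_r$ by at least a constant times $\omega^{5-\kappa_0}/t$. The total increase up to round $t$ is at most $C\ell^{d+1}\le C\omega^{-3}$. Since $\kappa_0-8=p'+1$, the claim follows. ∎

**Lemma 12.** *Work on $\Omega$. Let $t\ge t_1$, and suppose every late round in $[t/2,t)$ is regular and resolved. If round $t$ is not resolved, then each round $r\in[t/2,t)$ has conditional probability at least $\omega_t^{p'}$ of being a surprise, given its own past.*

**Proof.** Let $P$ violate Definition 5 in round $t$, normalized by $\|P\|_{F_0}=1$. Fix $r\in[t/2,t)$ and a scale with $s\ell_r^{-2d}\le b\le\omega_r^{0.9}$. Then $a^2\ge\omega_t^{8+B}$, and the choice of $m$ gives

$$\big|Pe^{-a^2\|x\|^2}\big|_a^2\le\omega_t^{-(9+B)m_t}|P|^2\le n_t^{1/2}|P|^2\le n_t\omega_t^{\kappa_0}.$$

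Also $\|P\|_r^2\le C\|P\|_t^2\le Cn_t\omega_t^{\kappa_0}$. Using $Pe^{-a^2\|x\|^2}$ as a test function, we find that in round $r$, at all these scales,

$$\sigma_F^2\ge c\,\omega_t^{-\kappa_0}/n_t\ge\zeta_r^2. \tag{14}$$

This inequality concerns only the past of round $r$. From now on, parameters refer to round $r$. We show that, given an admissible scale, a surprise has probability at least $c$ in each of three cases.

*Case 1: the round is early and $s\le b\le2s$.* These scales are admissible, and (11) with Lemma 7 gives $\|\mu-f_a\|_{r,a}\le C$. Since $f_a$ vanishes on $F_0$, we have $|\mu|\le C\sigma$ there. At a point of $F_0$ that maximizes $\sigma$, the draw exceeds $\sigma_F$ with probability at least $c$. In that event $\theta_r(x_r)-f(x_r)\ge\sigma_F\ge\zeta_r$, by (14) and $f\le0$.

*Case 2: the round is late and $b\ge s\ell^{-2d}$.* Taking $h=\bar\mu^F$ in (6) gives

$$\|\bar\mu^F\|_{r,a}^2=\big\langle\theta_0-(\bar\mu-\bar\mu^F),\ \bar\mu^F\big\rangle_r.$$

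The first argument vanishes on $F_0$ and is bounded by $1+Cb\sqrt\Phi\le\omega^{-1}$. The second is bounded by $\|\bar\mu^F\|_{F_0}\le\sigma_F\|\bar\mu^F\|_{r,a}$. By (10) and Lemma 8,

$$\|\bar\mu^F\|_{r,a}\le N_r\,\omega^{-1}\sigma_F\le\omega^{m/2-\kappa-2}\le1.$$

Since $\bar\mu=\bar\mu^F$ on $F_0$, Lemma 7 again gives $|\mu|\le C\sigma$ on $F_0$. We conclude as in Case 1.

*Case 3: $b<s\ell^{-2d}$.* Here $s/b\ge\Phi^2$. We first find a function

$$h=s\phi+\tilde h\qquad\text{with}\qquad |\tilde h|_a+\|h\|_r\le C\sqrt\Phi.$$

In a late round, typical draws have gradient $o(s)$. Lemma 10 then gives $s^2D_r\le C_2\Phi$, so $\tilde h=0$ works.

In an early round, let $Q$ be the Taylor polynomial of $\bar\mu$ of degree $\kappa^2$, and take $\tilde h=Qe^{-a^2\|x\|^2}$. By (5), $|\tilde h|_a\le C\sqrt\Phi$ and $\|Q-\bar\mu\|_\infty\le C\sqrt\Phi\,s^{\kappa^2+1}$. Since $|h|\le|Q-f|$ and $n\le2s^{-\kappa^2}$, we get $\|h\|_r\le C\sqrt\Phi$.

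Now $s\phi=se_\iota/(\sqrt2b)$. Substituting $h$ in the first identity of (6) gives $|\langle\bar\mu,e_\iota\rangle_a|\le Cb\Phi/s\le1$. By Lemma 7, the posterior mean of $\xi_\iota$ is bounded. Its standard deviation is at least $\langle h,e_\iota\rangle_a/\|h\|_{r,a}\ge1/2$. So each of $\{\xi_\iota\ge1\}$ and $\{\xi_\iota\le-1\}$ has probability at least $c$.

Let $\bar u$ be the average first coordinate of the past queries. A typical draw has oscillation $o(s)$, and the average of $\theta-f$ over the past queries is $O(\sqrt{\Phi/n})=o(s)$. Hence $\theta=-s\bar u+o(s)$ uniformly, and $R\le Cb^2\sqrt\Phi<b$. By (9), each face is selected by a typical draw with probability at least $c$. On the face farther from $\bar u$ we have $|\theta-f|\ge s/4\ge\zeta_r$, so that query is a surprise.

By Lemma 6, Cases 1 and 3 together have posterior mass at least $\omega^{p'-1}/2$ in an early round. Cases 2 and 3 have mass at least $1/2$ in a late round. The lemma follows because $c\,\omega_r^{p'-1}\ge\omega_t^{p'}$ for small $s$. ∎

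## Appendix E. Probability of Leaving the Face

Let $\mathbb P_t$ denote probability given the past of round $t$.

**Lemma 13.** *On $\Omega$, in every regular and resolved round:*

1. *If $s^2D_t>C_2\Phi$, then $\mathbb P_t(x_t\notin F_0)\le3n^{-2}$.*
2. *In all cases, $\mathbb P_t(x_t\notin F_0)\le C\,\mathbb P_t(x_t\in F_1)+Cn^{-2}$.*

**Proof.** By Lemma 6, inadmissible scales have mass at most $2n^{-2}$. We condition on an admissible scale. A typical draw has

$$R\le Cb^2\sqrt\Phi\le Cs\omega^{0.8}=o(s).$$

If such a draw selects a point outside $F_0$, then $S\ge-R$ by (9). Then $\partial_u\theta\ge-3R/2\ge-s/2$ everywhere, and Lemma 10 gives $s^2D_t\le C_2\Phi$. This proves part 1. For part 2 we may therefore assume $s^2D_t\le C_2\Phi$.

Write $S=\bar S+\sigma_SZ$ with $Z$ standard normal. For $j\in\mathcal C$, write

$$\xi_j=\bar\xi_j+\chi_jZ+g_j,$$

where $|\chi_j|\le1$ and the $g_j$ are centered Gaussians of variance at most one, jointly independent of $Z$. Let $Y$ be the average of the $|g_j|$ with weights proportional to $w_j$. It is independent of $Z$ and satisfies (13).

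Let $\mathcal T$ be the event that the draw is typical and $|Z|\le3\sqrt\ell$. It has probability at least $1-2n^{-2}$. On $\mathcal T$, (8) gives

$$R\le CH(1+Y),\qquad H:=b^2\Big(1+\sup_{j\in\mathcal C}\big(|\bar\xi_j|+\sqrt\ell\,|\chi_j|\big)\Big).$$

We claim that either $x_t\in F_0$ throughout $\mathcal T$, in which case we are done, or

$$H\sqrt\ell/\sigma_S=o(1). \tag{15}$$

*Early rounds.* By (11) and Lemma 7, $|\bar S+s|\le C\sigma_S(1+s/b)$. If $\sigma_S\le b\omega^{0.2}$, then on $\mathcal T$

$$|S+s|\le C(b\sqrt\ell+s)\,\omega^{0.2}=o(s),$$

so $S<-R$ and $x_t\in F_0$. Otherwise we use $H\le Cb^2\sqrt\Phi$, which gives $H\sqrt\ell/\sigma_S\le CL\omega^{0.7}=o(1)$.

*Late rounds.* Here $\int u^2\,d\mathfrak m_t=D_t\le C\omega^{-2}$. Consequently

$$\|e_j\|_t\le Cb^2/\omega\quad(j\in\mathcal C),\qquad \sigma_S\ge\frac1{\|\phi\|_{t,a}}\ge\frac{c}{1/b+1/\omega}\ge c\,b\,\omega^{0.1}.$$

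By (6) and Lemma 7, $|\bar\xi_j|\le C+\sqrt{J(a)}\,\|e_j\|_t\le C\omega^{-0.2}$.

Let $h=\mathrm{Cov}(Z,\theta(\cdot))$. This function represents the functional $S/\sigma_S$ in the norm $\|\cdot\|_{t,a}$, so $\|h\|_{t,a}=1$, and its $j$th coefficient is $\chi_j$. The functional vanishes on $e_j$ for $j\in\mathcal C$. Hence $\chi_j+\langle h,e_j\rangle_t=0$, and $\sqrt\ell\,|\chi_j|\le\sqrt\ell\,\|e_j\|_t\le C\omega^{0.3}$.

It follows that $H\le Cb^2\omega^{-0.2}$. Therefore $H\sqrt\ell/\sigma_S\le C\omega^{0.6}\sqrt\ell\le C\omega^{0.1}$, which proves the claim.

Now assume (15). Let $\Psi$ be the standard normal upper tail and $z_0=-\bar S/\sigma_S$. By (9) and independence, conditionally on the scale,

$$\begin{aligned}\mathbb P_t(x_t\notin F_0\mid a)&\le\mathbb E\,\Psi\big(z_0-(1+Y)/\sqrt\ell\big)+2n^{-2},\\ \mathbb P_t(x_t\in F_1\mid a)&\ge\tfrac12\Psi\big(z_0+4/\sqrt\ell\big)-2n^{-2}.\end{aligned}$$

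The second line uses $\mathbb P(Y\le3)\ge1/2$, which follows from (13).

The Gaussian hazard rate at $z$ is at most $1+z_+$, so $\Psi(z-w)\le e^{w(1+z_+)}\Psi(z)$ for $w\ge0$. If $z_0\le4\sqrt\ell$, the expectation in the first line is thus at most

$$\mathbb Ee^{6(5+Y)}\,\Psi\big(z_0+4/\sqrt\ell\big)\le C\,\Psi\big(z_0+4/\sqrt\ell\big).$$

If $z_0>4\sqrt\ell$, monotonicity in $z_0$ bounds it by $C\Psi(4\sqrt\ell)\le n^{-2}$. Integrating over the scale proves part 2. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 3

**Proof of Theorem 2.** Consider adapted events over a fixed set of rounds. Let $X$ be the number that occur and $\Sigma$ the sum of their conditional probabilities. Both $\exp\{X-(e-1)\Sigma\}$ and $\exp\{(1-e^{-1})\Sigma-X\}$ have mean at most one. So with probability at least $1-2e^{-w}$,

$$\Sigma/2-w\le X\le2\Sigma+w. \tag{16}$$

For each $t\ge t_1$, apply (16) with $w=C\log(t+1)$ to four families:

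- surprises, over $[t/2,t)$;
- $\{x_r\notin F_0\}$, over $[t_1,t)$;
- $\{x_r\in F_1\}$, over $[t_1,t)$;
- $\{x_r\in F_1,\ s^2D_r>C_2\Phi_r\}$, over $[t_1,t)$.

With probability at least $1-\rho$, all these inequalities hold together with $\Omega$. We work on this event. Under each schedule,

$$\tau_tw\le C\ell_t,\qquad \tau_t\sum_{t_1\le r<t}n_r^{-2}\le\sum_{t_1\le r<t}\frac1{r^2\tau_r}\le1. \tag{17}$$

We prove by induction that each round $t\ge t_1$ is resolved and satisfies $N_t\le s^{-\kappa-1}\Phi_t$. Suppose this holds in $[t_1,t)$. For $t=t_1$ the hypothesis is empty.

If round $t$ were not resolved, Lemma 12 and (16) would give at least $ct\omega^{p'}-w$ surprises in $[t/2,t)$. Since $n\omega^{p'}\ge\sqrt n$, (17) shows that $w=o(t\omega^{p'})$. This contradicts Lemma 11 for small $s$. So round $t$ is resolved.

Next we count the queries on $F_1$ during $[t_1,t)$. First consider those with $s^2D_r\le C_2\Phi_r$. If $r$ is the last of them, their number is at most

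$$1+\frac{\mathfrak m_r(F_1)}{\tau_r}\le1+\frac{C_2\Phi_t}{s^2\tau_t}.$$

By Lemma 13(1), (16) and (17), the remaining queries on $F_1$ number at most $C\ell_t/\tau_t$. The lower bound in (16) now gives

$$\sum_{t_1\le r<t}\mathbb P_r(x_r\in F_1)\le\frac{C\Phi_t}{s^2\tau_t}.$$

By Lemma 13(2), (17) and the upper bound in (16), the number of queries outside $F_0$ during $[t_1,t)$ obeys a bound of the same form. The rounds before $t_1$ add at most $2s^{-\kappa}$ to $N_t$. Hence

$$N_t\le2s^{-\kappa}+Cs^{-2}\Phi_t\le s^{-\kappa-1}\Phi_t,$$

which closes the induction.

Finally fix $s$. For $t\ge t_1$, the count in the theorem is at most $1+s^{-\kappa-1}\ell_t^d/\tau_t$. For $t<t_1$, it is at most $t\le s^{-\kappa}/\tau_t$. Both bounds have the stated form. ∎

**Proof of Corollary 3.** Apply Theorem 2 with $\rho=1/2$. Let $\psi$ be a real Schwartz function on $\mathbb R^d$ with $\psi(0)=1$ and compactly supported Fourier transform. For a large integer $q$, put

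$$\theta_0(x)=su\,\big(2(1-u)^q-1\big)\,\psi(x/q).$$

This function vanishes on $F_0$ and satisfies $\|\theta_0-f\|_\infty=O(1/q)$, so (2) holds. Its Fourier transform is smooth and compactly supported, so it belongs to every $\mathcal H_a$. Also $\partial_u\theta_0>0$ on $F_0$, so each query on $F_0$ incurs regret $\Delta=\max\theta_0>0$.

If $T\alpha_T$ exceeds a large constant, then with probability at least $1/2$, at least $T/2$ queries lie on $F_0$. The expected regret is then at least $\Delta T/4$.

Otherwise $n_t$ and $v_t$ are bounded for $t\le T$. By (8), the set $E=\{\|\theta\|_\infty\le1,\ \partial_u\theta<0\text{ on }\mathcal X\}$ has prior probability bounded below. Hence $\bar{\mathcal Z}(E)\ge c$, and Lemma 7 gives $\Pi_t(E)\ge c$ on $\Omega$. Every round thus has expected regret at least $c\Delta$. ∎

## Appendix G. Proof of Proposition 4

For $a\le a'$ we have $\|h\|_{\mathcal H_{a'}}^2\le(a'/a)^d\|h\|_{\mathcal H_a}^2$ (Bull, 2011, Lemma 4). Apply (6) with $h=\theta_0$, and Lemma 7 with $\bar a=\max\{1,a_U\}$. On $\Omega$, this gives $|\mu-\theta_0|\le C\sigma$ in every round and at every scale in $[a_L,a_U]$.

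Condition on a past with this property and on the scale. With probability at least some $c>0$, the draw exceeds $\max\theta_0$ at a maximizer of $\theta_0$. A union bound over a polynomially fine grid shows that, with probability at least $1-c/(2t)$,

$$|\theta_t-\theta_0|\le U:=C\sqrt{\log(t+1)}\,\sigma+1/t\qquad\text{on }\mathcal X.$$

Let $\bar x$ minimize $U$ over the compact set $\{x:\max\theta_0-\theta_0(x)\le U(x)\}$. When both events occur, $x_t$ belongs to this set. Hence $U(\bar x)\le(2/c)\,\mathbb EU(x_t)$. On the second event, the regret of the round is at most $2U(\bar x)+U(x_t)$. Its conditional expectation is therefore at most $C\,\mathbb EU(x_t)$.

Since $v_t^{-1}\ge\alpha_t\ge\alpha_T$, the variational formula for $\sigma$ gives $\sigma^2\le C\alpha_T^{-1}\tilde\sigma_t^2$. Here $\tilde\sigma_t^2$ is the ordinary posterior variance for $k_{a_U}$ with unit noise variance. For every sequence of queries, $\sum_{t\le T}\tilde\sigma_t^2(x_t)\le C\log^{d+1}(T+1)$ (Srinivas et al., 2010). By Cauchy–Schwarz,

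$$\mathbb E\big[\mathrm{Regret}(T)\,\mathbf 1_\Omega\big]\le C\big(\alpha_T^{-1}\,T\log^{d+2}(T+1)\big)^{1/2}.$$

Markov's inequality completes the proof. ∎
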